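# Sharp precision bounds for subgradient error criteria in inexact augmented Lagrangian methods with isotropic total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated inexact augmented Lagrangian method (AI-ALM) of Bai and Ma accepts an approximate subproblem solution only if an exact subgradient at that point is small. We determine how many binary digits such a point needs when the subproblem is isotropic total variation denoising on $N=n^2$ pixels. For a fixed proximal weight $\tau\ge1$, $n\ge6$ and tolerance $\varepsilon\le10^{-4}n^{-3}$, the worst case is $\Theta(N\log(1/\varepsilon))$ bits *per pixel*. It is $(1+o(1))N\log_2(1/\varepsilon)$ when $n\to\infty$ and $\log(1/\varepsilon)/\log n\to\infty$. The hard inputs themselves have only $O(\log(N/\varepsilon))$ bits per pixel. For the uniform noise removal model without blur, we also give explicit 8-bit images of every even side $n\ge8$ for which a KKT residual of $10^{-3}/n$ requires more than $1.66n$ bits. On the $32\times32$ image, no double precision array has a residual below $3\times10^{-5}$. Hence AI-ALM, under any of its three main criteria, cannot be continued indefinitely on this image with double precision subproblem solutions.

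**Key words:** convex optimization, inexact augmented Lagrangian method, relative error criteria, total variation, bit complexity, lower bound

**Mathematics Subject Classification (2010):** 65K10; 65Y20; 90C25

## 1 Introduction

Consider the convex program
$$\min_{\mathbf x\in\mathcal R^N}\{\theta(\mathbf x)\mid A\mathbf x=b\ (\text{or }A\mathbf x\ge b)\},\tag{1}$$
where $\theta$ is closed, proper and convex, and the Lagrangian has a saddle point. The multiplier set $\Lambda$ is the whole space for equality constraints and the nonnegative orthant for inequality constraints. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the same norm in $\mathcal R^2$, $\mathbf 1$ for the vector of ones, and $\mathbf w=(\mathbf x;\lambda)$.

Bai and Ma [2] (see also the later version [3]) proposed Algorithm 1 for this problem. It accepts a trial point $\widetilde{\mathbf x}^k$ if a subgradient $d^k$ of the subproblem at that point satisfies one of
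$$2|\langle v^k-\widetilde{\mathbf x}^k,d^k\rangle|+\|d^k\|^2\le(2-\gamma)\sigma\times\begin{cases}\|\widetilde{\mathbf x}^k-\mathbf x^k\|_Q^2,&\text{(C1)}\\ \|\widetilde{\mathbf x}^{k-1}-\mathbf x^{k-1}\|_Q^2,&\text{(C2)}\\ \|\lambda^k-\lambda^{k-1}\|^2/(2\beta\gamma^2).&\text{(C3)}\end{cases}$$

> **Algorithm 1** [AI-ALM]
>
> Fix $\beta>0$, $Q\succ\mathbf 0$, $\sigma\in[0,1)$, $\gamma\in(0,2)$, one of (C1)–(C3), and $(\mathbf x^0,v^0,\lambda^0)$. For $k=0,1,\dots$:
>
> 1. Find $\widetilde{\mathbf x}^k$ and $d^k\in\partial\theta(\widetilde{\mathbf x}^k)-A^{\mathsf T}\lambda^k+(2\beta A^{\mathsf T}A+Q)(\widetilde{\mathbf x}^k-\mathbf x^k)$ that satisfy the criterion.
> 2. Let $\widetilde\lambda^k$ be the projection of $\lambda^k-\beta[A(2\widetilde{\mathbf x}^k-\mathbf x^k)-b]$ onto $\Lambda$.
> 3. Set $v^{k+1}=v^k-d^k$ and $\mathbf w^{k+1}=\mathbf w^k+\gamma(\widetilde{\mathbf w}^k-\mathbf w^k)$.

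They derive sublinear rates for the outer iteration and apply the method to the uniform noise removal model [17]
$$\min\{\mathrm{TV}(\mathbf x)\mid\|H\mathbf x-\bar{\mathbf x}\|_\infty\le\delta\},\qquad A=\begin{pmatrix}H\\-H\end{pmatrix},\quad b=\begin{pmatrix}\bar{\mathbf x}-\delta\mathbf 1\\-\bar{\mathbf x}-\delta\mathbf 1\end{pmatrix}.\tag{2}$$
Here TV is the isotropic total variation of an image with $N=n^2$ pixels. With their choice $Q=\tau\mathbf I-2\beta A^{\mathsf T}A$, the subproblem is the denoising problem [13]
$$\min_{\mathbf x}\ F_f(\mathbf x):=\mathrm{TV}(\mathbf x)+\frac\tau2\|\mathbf x-f\|^2\tag{3}$$
for $f=\mathbf x^k+A^{\mathsf T}\lambda^k/\tau$, and $d^k\in\partial F_f(\widetilde{\mathbf x}^k)$.

One would like to complement the outer rates by showing that acceptable points are cheap to produce. We prove that in the worst case they are expensive even to write down, whichever inner solver is used.

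Call $\mathbf x$ *$\varepsilon$-stationary* if $\operatorname{dist}(\mathbf 0,\partial F_f(\mathbf x))\le\varepsilon$, and a *$B$-bit image* if all its entries are multiples of $2^{-B}$. Let $\mathcal B(n,\tau,\varepsilon)$ be the least $B$ such that every $f$ admits an $\varepsilon$-stationary $B$-bit image. There are two main results.

- **Sharp precision (Theorem 3.1).** For $n\ge6$, $\tau\ge1$ and $0<\varepsilon\le10^{-4}n^{-3}$,
$$(N-5n)\log_2\frac1{40n\varepsilon}\ \le\ \mathcal B(n,\tau,\varepsilon)\ \le\ (N-2n+2)\Big\lceil\log_2\frac{12(1+\tau)n^3}{\varepsilon}\Big\rceil.\tag{4}$$
For anisotropic total variation, $\lceil\log_2(\tau n/\varepsilon)\rceil$ bits suffice.
- **A small explicit example (Theorem 4.1).** In model (2) with $H=\mathbf I$ and $\delta=0.2$, an 8-bit image with six gray levels and even side $n\ge8$ forces more than $1.66n$ bits at KKT residual $10^{-3}/n$. Double precision is insufficient at $n=32$, and $n=256$ needs at least 429 bits.

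Each lower bound exhibits two pixel values, both at least $1/2$, whose difference is tiny but nonzero. Binary floating point numbers in $[1/2,\infty)$ with $B$ significant bits are multiples of $2^{-B}$, so the bounds apply to floating point arrays as well.

Criteria based on an exact subgradient go back to Rockafellar [12], and the auxiliary variable $v^k$ is due to Eckstein and Silva [7]. Recent proximal versions appear in [18, 19]. In [19] the criterion is shown to be attainable in finitely many inner steps for continuously differentiable subproblems. Rasch and Chambolle [11] call approximately stationary points type-3 approximations, and prefer duality gap criteria in practice. See [4] for a survey of these notions.

It is well known that points close to a nonsmooth minimizer can have large subgradients, and there are oracle lower bounds for finding small subgradients [8]. These facts leave open whether a short acceptable point exists. Obstacles to representing solutions are known for semidefinite programs, beginning with Khachiyan's chain of inequalities [10], and for approximate critical points of nonconvex functions [1]. We know of no earlier precision lower bound for the subgradient criteria on total variation problems.

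Our construction also uses a chain of scales. Its new features are that it is built from the standard discrete gradient alone, occupies almost every pixel, and survives every perturbation that the tolerance allows. The upper bound combines two familiar ideas: monotone changes of contrast, as in the level set treatment of anisotropic total variation [6], and cutting at a gap between scales, as in [15].

Section 2 collects the preliminary facts. Section 3 proves (4) and applies it to AI-ALM. Section 4 gives the explicit example, and Section 5 concludes.

## 2 Preliminary

With $\mathcal N_\Lambda$ denoting the normal cone, define the KKT residual of (1) by
$$\operatorname{Res}(\mathbf x,\lambda)=\operatorname{dist}\Big(\mathbf 0,\ \big(\partial\theta(\mathbf x)-A^{\mathsf T}\lambda\big)\times\big(A\mathbf x-b+\mathcal N_\Lambda(\lambda)\big)\Big).$$
Put $\Delta_k=\|\mathbf w^{k+1}-\mathbf w^k\|$. We use one result of [2], namely Corollary 3.1 summed over $k$, which is inequality (15) there. It states that every finite or infinite run of Algorithm 1 satisfies
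$$\sum_{k\ge1}\Delta_k^2\le E,\tag{5}$$
where $E<\infty$ depends only on the problem, the parameters and $(\mathbf w^0,\mathbf w^1,v^1)$.

**Lemma 2.1** *Let*
$$M=\begin{bmatrix}2\beta A^{\mathsf T}A+Q&A^{\mathsf T}\\A&\frac1\beta\mathbf I\end{bmatrix},\qquad C=\frac1\gamma\Big(\|M\|+\sqrt{(2-\gamma)\sigma\max\{\|Q\|,1/(2\beta)\}}\Big).$$
*Then $\operatorname{Res}(\widetilde{\mathbf w}^k)\le C\max\{\Delta_k,\Delta_{k-1}\}$ for $k\ge1$. For every $\varepsilon>0$, at most $2C^2E/\varepsilon^2$ indices $k\ge2$ satisfy $\operatorname{Res}(\widetilde{\mathbf w}^k)>\varepsilon$.*

*Proof.* Step 1 and the optimality condition of the projection in Step 2 give
$$(d^k;\mathbf 0)+M(\mathbf w^k-\widetilde{\mathbf w}^k)\in\big(\partial\theta(\widetilde{\mathbf x}^k)-A^{\mathsf T}\widetilde\lambda^k\big)\times\big(A\widetilde{\mathbf x}^k-b+\mathcal N_\Lambda(\widetilde\lambda^k)\big).$$
We have $\|\mathbf w^k-\widetilde{\mathbf w}^k\|=\Delta_k/\gamma$, and $\|d^k\|^2$ is bounded by the right side of the criterion. This proves the first claim. Each index counted in the second claim has $\Delta_k^2+\Delta_{k-1}^2>\varepsilon^2/C^2$, so that claim follows from (5). ■

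We use the discretization of Chambolle [5], whose algorithm is the inner solver in [2]. Let $\Omega=\{1,\dots,n\}^2$. For a pixel $a=(i,j)$, set
$$D_a\mathbf x=(x_{i+1,j}-x_{ij},\ x_{i,j+1}-x_{ij}),\qquad\mathrm{TV}(\mathbf x)=\sum_{a\in\Omega}|D_a\mathbf x|,$$
where a difference that leaves $\Omega$ is zero. The *cell* $a$ is the set $\{(i,j),(i+1,j),(i,j+1)\}\cap\Omega$. It is *full* if it has three pixels. Distinct cells share at most one pixel. We write $\mathbf e_a$ for the image that is 1 at $a$ and 0 elsewhere.

A *field* $p$ assigns a vector $p_a=(p_a^1,p_a^2)$ to each cell. Its components belong to the vertical and horizontal grid edges of the cell. The operator $D=(D_a)_a$ satisfies $\|D\|\le\sqrt8$, and
$$(D^{\mathsf T}p)_{ij}=p^1_{i-1,j}+p^2_{i,j-1}-p^1_{ij}-p^2_{ij},\tag{6}$$
with terms for missing edges omitted. We say that $p$ *calibrates* $\mathbf x$ if $|p_a|\le1$ and $D_a\mathbf x=|D_a\mathbf x|\,p_a$ for every $a$. In that case $D_a\mathbf x=\mathbf 0$ wherever $|p_a|<1$.

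The next lemma is standard. It follows from the Cauchy–Schwarz inequality and the chain rule for subdifferentials.

**Lemma 2.2** *If $|p_a|\le1$ for every $a$, then $\langle D^{\mathsf T}p,\mathbf x\rangle\le\mathrm{TV}(\mathbf x)$, with equality exactly when $p$ calibrates $\mathbf x$. Moreover, $\partial\mathrm{TV}(\mathbf x)=\{D^{\mathsf T}p\mid p\text{ calibrates }\mathbf x\}$. In particular, the entries of every subgradient sum to zero.*

We also use the elementary bound
$$\Big|\frac{U'}{|U'|}-\frac U{|U|}\Big|\le\frac{2|U'-U|}{|U|}\qquad(U,U'\ne\mathbf 0).\tag{7}$$

## 3 Precision analysis of AI-ALM

### 3.1 Rounding that preserves a subgradient

Ordinary rounding can turn a small gradient through a large angle, and thereby change the subgradient by a constant amount. We avoid this by first flattening all gradients below a suitable scale.

**Lemma 3.1** *Let $g\in\partial\mathrm{TV}(\mathbf x)$, $0<\eta\le1$ and $\ell=\lceil\log_2(12n^3/\eta)\rceil$. There are an $(N-2n+2)\ell$-bit image $\mathbf x'$ and $g'\in\partial\mathrm{TV}(\mathbf x')$ such that $\|\mathbf x'-\mathbf x\|\le\eta$ and $\|g'-g\|\le\eta$.*

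*Proof.* Write $g=D^{\mathsf T}p$ with $p$ calibrating $\mathbf x$, and put $q=2^{-\ell}$. There are $J=(n-1)^2$ full cells. For each of them, let $I_a$ be the smallest closed interval containing its three values. Its length satisfies $|I_a|\le\sqrt2|D_a\mathbf x|$.

One of the $J+1$ disjoint intervals $(q^{j+1},q^j]$, $0\le j\le J$, contains none of these lengths. For this $j$ put $h=q^{j+1}$. Every full cell is then either *small*, with $|I_a|\le h$, or *large*, with $|I_a|>h/q$.

Let $W$ be the union of the intervals $I_a$ of the small cells. Let $\psi$ send each component of $W$ to its left endpoint and fix all points outside $W$. Put $\phi(t)=h\lfloor\psi(t)/h\rfloor$. Then $\phi$ is nondecreasing and constant on each small $I_a$, and
$$0\le t-\phi(t)\le(J+1)h\le Nh.$$
Set $x'_a=\phi(x_a)$. This is a $(J+1)\ell$-bit image, and $\|\mathbf x'-\mathbf x\|\le n^3q\le\eta$.

On a small cell the new gradient is zero. On a cell that is not full, the single difference, if there is one, keeps its sign or becomes zero. In both cases we may take $p'_a=p_a$. On a large cell,
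$$|D_a\mathbf x'-D_a\mathbf x|\le\sqrt2Nh\le2Nq|D_a\mathbf x|<|D_a\mathbf x|.$$
There we take $p'_a=D_a\mathbf x'/|D_a\mathbf x'|$, and (7) gives $|p'_a-p_a|\le4Nq$. Thus $p'$ calibrates $\mathbf x'$, and $g'=D^{\mathsf T}p'$ satisfies $\|g'-g\|\le\sqrt8\,n\cdot4Nq\le\eta$. ■

### 3.2 A stable cascade of scales

The proof above allows one scale for each full cell. We now show that almost all these scales can be forced. The direction of one gradient fixes the ratio of two differences, and such ratios multiply along a path.

Let $n\ge6$. List pixels $a_1,\dots,a_L$ by traversing the rows $i=n-1,n-2,\dots,1$ as follows:
$$(i,n-1),(i,n-2),\dots,(i,3)\quad\text{if }n-i\text{ is odd},$$
$$(i,4),(i,5),\dots,(i,n-1)\quad\text{if }n-i\text{ is even}.$$
We call this list the *chain*. Its length satisfies $L\ge(n-1)(n-4)$, so $L-1\ge N-5n$. The remaining pixels form the *ground* $G$, which contains $o=(n,n)$. A cell contained in $G$ is a *ground cell*. Every other cell is full. Two properties of this arrangement are needed.

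**(P1)** *The grid edges of the ground cells connect $G$.* Indeed, the cells $(n,j)$ and $(i,n)$ connect the last row and the last column. The cells $(i,1)$ attach the first two columns. The cells $(i,2)$ with $n-i$ even attach the remaining pixels $(i,3)$.

**(P2)** *For $k<L$ there is a cell $\{a_{k+1},a_k,c_k\}$, called link $k$, with $c_k\in G\cup\{a_1,\dots,a_{k-1}\}$.* For the neighbors $(i,j)$ and $(i,j+1)$, take the cell $(i,j)$, whose third pixel is in the row below. For the turn from $(i+1,3)$ to $(i,4)$, take the cell $(i,3)$. For the turn from $(i+1,n-1)$ to $(i,n-1)$, take the cell $(i,n-1)$. At both turns the third pixel lies in $G$.

**Lemma 3.2** *Let $n\ge6$ and $0<\rho\le1/(1600N)$. There are $\mathbf y^*\in[0,1]^\Omega$, with $y^*_o=0$ and $y^*_{a_L}=1$, and $g^*\in\partial\mathrm{TV}(\mathbf y^*)$ with the following property. If*
$$g\in\partial\mathrm{TV}(\mathbf x),\qquad\|g-g^*\|_1\le\rho/2,\qquad x_{a_L}>x_o,$$
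*then $\mathbf x$ is constant on $G$ and*
$$0<x_{a_k}-x_o\le10\rho\,(x_{a_{k+1}}-x_o),\qquad1\le k<L.\tag{8}$$

*Proof.* **Step 1: a family of calibrated images.** Suppose that the cell $a$ meets the chain. Its *top* is its chain pixel $a_m$ of largest index, and we put $p^0_a=D_a\mathbf e_{a_m}/|D_a\mathbf e_{a_m}|$. On ground cells put $p^0_a=\mathbf 0$. Link $k$ has top $a_{k+1}$, so the links are distinct.

If $a$ is link $k$, write $U_k=D_a\mathbf e_{a_{k+1}}$ and $V_k=D_a\mathbf e_{a_k}$. These are two of the vectors $(1,0)$, $(0,1)$, $(-1,-1)$, and the third is $D_a\mathbf e_{c_k}=-U_k-V_k$. Hence
$$\langle U_k,V_k\rangle\le0,\qquad|U_k|^2|V_k|^2-\langle U_k,V_k\rangle^2=1.$$
It follows that $Z_k=|U_k|^2V_k-\langle U_k,V_k\rangle U_k$ satisfies
$$Z_k\perp U_k,\qquad|Z_k|=|U_k|\le\sqrt2,\qquad D_a^{\mathsf T}Z_k=\mathbf e_{a_k}-\mathbf e_{c_k}.\tag{9}$$

For $s\in[\rho,3\rho]^{L-1}$, define on link $k$ the unit vector
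$$p_a(s)=\frac{p^0_a+s_kZ_k}{\sqrt{1+s_k^2|Z_k|^2}}.$$
It satisfies $|p_a(s)-p^0_a-s_kZ_k|\le s_k^2\le9\rho^2$. It is a positive multiple of $U_k+r_kV_k$, where
$$r_k=\frac{s_k|U_k|^3}{1-s_k|U_k|\langle U_k,V_k\rangle}\in(0,9\rho].$$

Define $\mathbf y=\mathbf y(s)$ by $\mathbf y=0$ on $G$, $y_{a_1}=1$, and
$$y_{a_{k+1}}=y_{c_k}+\frac{y_{a_k}-y_{c_k}}{r_k}.\tag{10}$$
This recursion is well defined by (P2). We claim that
$$0<y_{a_k}\le10\rho\,y_{a_{k+1}}.\tag{11}$$
If (11) holds for all smaller indices, then $0\le y_{c_k}\le10\rho\,y_{a_k}\le y_{a_k}/10$. So (10) gives $y_{a_{k+1}}\ge0.9\,y_{a_k}/(9\rho)$, which proves the claim by induction.

On link $k$ we have $D_a\mathbf y=(y_{a_{k+1}}-y_{c_k})(U_k+r_kV_k)$, which has direction $p_a(s)$. On the other cells that meet the chain, put $p_a(s)=D_a\mathbf y/|D_a\mathbf y|$. On ground cells put $p_a(s)=\mathbf 0$. Then $p(s)$ calibrates $\mathbf y(s)$ and depends continuously on $s$.

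Consider a cell with top $a_m$ that is not a link. It does not contain $a_{m-1}$, since it would then share two pixels with link $m-1$. By (11), its other two values lie in $[0,100\rho^2y_{a_m}]$. Therefore
$$|D_a\mathbf y/y_{a_m}-D_a\mathbf e_{a_m}|\le100\sqrt2\rho^2,$$
and (7) gives $|p_a(s)-p^0_a|\le200\sqrt2\rho^2$.

For every $U\in\mathcal R^2$ we have $\|D_a^{\mathsf T}U\|_1\le2\sqrt2|U|$. Summing over the cells and using (9), we obtain
$$D^{\mathsf T}p(s)=D^{\mathsf T}p^0+\sum_{k<L}s_k(\mathbf e_{a_k}-\mathbf e_{c_k})+R(s),\qquad\|R(s)\|_1\le800N\rho^2\le\frac\rho2.\tag{12}$$
The remainder $R(s)$ is continuous, and its entries sum to zero.

**Step 2: matching a prescribed vector.** Put
$$g^0=D^{\mathsf T}p^0+2\rho\sum_{k<L}(\mathbf e_{a_k}-\mathbf e_{c_k}).$$
Let $g$ be any vector with zero sum and $\|g-g^0\|_1\le\rho$.

By (P1), $G$ has a spanning tree made of grid edges of ground cells. Adding the pairs $\{a_k,c_k\}$ for $k<L$, and the pair $\{a_L,o\}$, gives a spanning tree of $\Omega$ by (P2). Every vector $z$ with zero sum is a unique linear combination of the vectors $\mathbf e_a-\mathbf e_{a'}$ over the edges of this tree. Each coefficient is the sum of $z$ over one side of its edge, so its absolute value is at most $\|z\|_1/2$.

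Expanding $g-g^0-R(s)$ in this way gives
$$g-g^0-R(s)=\sum_{k<L}z_k(s)(\mathbf e_{a_k}-\mathbf e_{c_k})+D^{\mathsf T}\pi(s)-t(s)(\mathbf e_{a_L}-\mathbf e_o),\tag{13}$$
where the field $\pi(s)$ is supported on ground cells. All coefficients are continuous in $s$ and bounded by $\rho$ in absolute value. In particular, $|\pi_a(s)|\le\sqrt2\rho<1$.

By Brouwer's theorem, the map $s\mapsto(2\rho+z_k(s))_k$ has a fixed point in $[\rho,3\rho]^{L-1}$. At this point, put $P=p(s)+\pi(s)$ and $t=t(s)$. Equations (12) and (13) give
$$D^{\mathsf T}P=g+t(\mathbf e_{a_L}-\mathbf e_o).\tag{14}$$
The field $P$ calibrates $\mathbf y(s)$, and $|P_a|<1$ on ground cells.

Apply this construction first to $g=g^0$, and set $g^*=D^{\mathsf T}P$ and $\mathbf y^*=\mathbf y/y_{a_L}$. In this case $|t|\le\|R(s)\|_1/2\le\rho/4$, so $\|g^*-g^0\|_1\le\rho/2$.

**Step 3: rigidity.** Now let $g$ and $\mathbf x$ be as in the statement. Then $g$ has zero sum and $\|g-g^0\|_1\le\rho$, so Step 2 provides $\mathbf y$, $P$ and $t$ satisfying (14). By Lemma 2.2,
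$$\mathrm{TV}(\mathbf y)=\langle g,\mathbf y\rangle+t\,y_{a_L}\le\mathrm{TV}(\mathbf y)+t\,y_{a_L}.$$
Thus $t\ge0$. It follows that
$$\mathrm{TV}(\mathbf x)\ge\langle D^{\mathsf T}P,\mathbf x\rangle=\mathrm{TV}(\mathbf x)+t(x_{a_L}-x_o)\ge\mathrm{TV}(\mathbf x).$$
So $P$ also calibrates $\mathbf x$. By (P1), $\mathbf x$ is constant on $G$.

On link $k$, the gradient of $\mathbf x$ is a multiple of $U_k+r_kV_k$. Since $U_k$ and $V_k$ are independent, $\mathbf x$ obeys the recursion (10). Hence $\mathbf x=x_o\mathbf 1+\mu\mathbf y$ for a scalar $\mu$. The assumption $x_{a_L}>x_o$ gives $\mu>0$, and (8) follows from (11). ■

### 3.3 Sharp precision bounds

**Theorem 3.1** *Let $n\ge6$, $\tau\ge1$ and $0<\varepsilon\le10^{-4}n^{-3}$.*

(i) *For every $f$, problem (3) has an $\varepsilon$-stationary $B$-bit image with*
$$B=(N-2n+2)\big\lceil\log_2(12(1+\tau)n^3/\varepsilon)\big\rceil.$$

(ii) *There is a $\lceil\log_2(\tau n/\varepsilon)\rceil$-bit image $f$ with $\|f\|_\infty\le5$ such that every $\varepsilon$-stationary point $\mathbf x$ of (3) lies in $[1/2,1]^\Omega$ and satisfies*
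$$0<x_{a_1}-x_o\le(40n\varepsilon)^{N-5n}.$$

(iii) *The bounds (4) hold. For fixed $\tau$, we have $\mathcal B(n,\tau,\varepsilon)=\Theta(N\log(1/\varepsilon))$ throughout this range. If also $n\to\infty$ and $\log(1/\varepsilon)/\log n\to\infty$, then*
$$\mathcal B(n,\tau,\varepsilon)=(1+o(1))N\log_2(1/\varepsilon).$$

*Proof.* For (i), let $\widehat{\mathbf x}$ minimize $F_f$. Apply Lemma 3.1 to $\widehat{\mathbf x}$ and $g=\tau(f-\widehat{\mathbf x})$, with $\eta=\varepsilon/(1+\tau)$. Then
$$\|g'+\tau(\mathbf x'-f)\|=\|(g'-g)+\tau(\mathbf x'-\widehat{\mathbf x})\|\le\varepsilon.$$

For (ii), take $\rho=4n\varepsilon\le1/(1600N)$ in Lemma 3.2, and put
$$\mathbf x^*=\tfrac34\mathbf 1+\tfrac18\mathbf y^*,\qquad f^*=\mathbf x^*+g^*/\tau.$$
Then $g^*\in\partial\mathrm{TV}(\mathbf x^*)$. Round $f^*$ to the stated number of bits to obtain $f$ with $\|f-f^*\|\le\varepsilon/\tau$. Since $\|g^*\|_\infty\le4$ by (6), we have $\|f\|_\infty\le5$.

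If $\mathbf x$ is $\varepsilon$-stationary, then some $g\in\partial\mathrm{TV}(\mathbf x)$ satisfies
$$\|(g-g^*)+\tau(\mathbf x-\mathbf x^*)\|\le2\varepsilon.$$
The two summands have nonnegative inner product by monotonicity, so each has norm at most $2\varepsilon$. Consequently $\mathbf x\in[1/2,1]^\Omega$, $x_{a_L}>x_o$, and $\|g-g^*\|_1\le2n\varepsilon=\rho/2$. Iterating (8) and using $L-1\ge N-5n$ proves (ii).

A nonzero difference between entries of a $B$-bit image is at least $2^{-B}$, so (i) and (ii) give (4). In the stated range, $N-5n\ge N/6$, $40n\varepsilon\le\sqrt\varepsilon$ and $n^3\le1/\varepsilon$. The remaining claims in (iii) follow from (4). ■

**Corollary 3.1** *Let $n$, $\varepsilon$ and $f$ be as in Theorem 3.1(ii), with $\tau=1$. Consider (1) with $\theta=F_f$ and the single constraint $A\mathbf x=Af$, where $A=\mathbf 1^{\mathsf T}/n$. Suppose that*
$$B<(N-5n)\log_2\frac1{40n\varepsilon}.$$
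*Then, for any admissible parameters and any starting point, at most $2C^2E/\varepsilon^2$ of the iterates $\widetilde{\mathbf x}^k$, $k\ge2$, of Algorithm 1 are $B$-bit images.*

*Proof.* Let $d=g+\mathbf x-f$ with $g\in\partial\mathrm{TV}(\mathbf x)$. The vectors $d$ and $d-A^{\mathsf T}\lambda$ have the same component orthogonal to $\mathbf 1$. Since $g$ has zero sum, the coordinate of $d$ along the unit vector $\mathbf 1/n$ is $A\mathbf x-Af$. Hence the minimizer of $F_f$ is feasible and forms a saddle point with $\lambda=0$, and
$$\operatorname{dist}(\mathbf 0,\partial F_f(\mathbf x))\le\operatorname{Res}(\mathbf x,\lambda).$$
By Theorem 3.1(ii), every $B$-bit image has residual greater than $\varepsilon$. Now apply Lemma 2.1. ■

**Remark 3.1** Theorem 3.1(i) supplies points that pass (C1)–(C3) for the subproblem (3). Let $\widehat{\mathbf x}$ be its minimizer, and suppose that the right side of the criterion has a value $\Gamma>0$ there. An $\varepsilon$-stationary point is within $\varepsilon/\tau$ of $\widehat{\mathbf x}$, so the left side is at most $(2\|v^k-\widehat{\mathbf x}\|+3)\varepsilon$. The point is accepted once this quantity is at most $\Gamma/4$ and, in the case of (C1), $\varepsilon\le\|\widehat{\mathbf x}-\mathbf x^k\|_Q/2$.

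**Remark 3.2** The cost is not confined to a few pixels. In Theorem 3.1(ii), inequality (8) gives
$$0<x_{a_{2j}}-x_{a_{2j-1}}\le(40n\varepsilon)^{L-2j},\qquad1\le j\le L/2.$$
Summing over these disjoint pairs shows that the binary expansions of the pixel values have total length $\Omega(N^2\log(1/\varepsilon))$. For fixed $\tau$, the input has length $O(N\log(1/\varepsilon))$. General fractions reduce the lower bound by at most a factor of two, because distinct fractions with denominators at most $2^B$ differ by at least $2^{-2B}$.

**Remark 3.3** Both isotropy and exactness of the subgradient are essential. Round the minimizer $\widehat{\mathbf x}$ to the nearest multiples of $h$, obtaining $\mathbf x'$, and keep $g=\tau(f-\widehat{\mathbf x})$. Then $\|g+\tau(\mathbf x'-f)\|\le\tau nh$.

For anisotropic total variation, each difference keeps its sign or vanishes, so $g$ remains an exact subgradient. For isotropic total variation, $g$ is an $\eta$-subgradient at $\mathbf x'$ with
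$$\eta=\mathrm{TV}(\mathbf x')-\langle g,\mathbf x'\rangle\le2\,\mathrm{TV}(\mathbf x'-\widehat{\mathbf x})\le2\sqrt2Nh.$$
Thus logarithmic precision suffices if an error is also allowed in the subdifferential. Criteria based on such enlargements are developed in [11, 14, 16].

## 4 An example in uniform noise removal

The data in Theorem 3.1(ii) depend on $\varepsilon$. We now show that the same mechanism occurs in model (2) with fixed gray levels. Take $H=\mathbf I$ and $\delta=0.2=51/255$, one of the two noise levels used in [2]. For even $n\ge8$, define $\bar{\mathbf x}$ by the first two columns of Table 1. The last two columns are used in the proof.

**Table 1:** The observed image.

| Pixels | $255\,\bar x$ | Active bound | Nominal level |
|---|---|---|---|
| $(1,j)$, $j$ odd | 255 | lower | 76 |
| $(1,j)$, $j$ even | 77 | upper | 0 |
| $(i,1)$, $i$ even | 1 | upper | $-76$ |
| $(i,1)$, $i\ge3$ odd | 179 | lower | 0 |
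| $(2,n)$ | 180 | lower | 1 |
| $(3,n)$ | 77 | upper | 0 |
| all others | 128 | none | 0 |

The pixel $(2,n)$ starts a decaying tail along the second row. The first row pulls this tail upward and keeps it from reaching zero. The first column pulls downward by a matching amount, so the rest of the image stays flat.

**Theorem 4.1** *Let $n\ge8$ be even. If $\operatorname{Res}(\mathbf x,\lambda)\le10^{-3}/n$ for this instance of (2), then*
$$x_{3,2}>\frac12\qquad\text{and}\qquad0<x_{2,2}-x_{3,2}<10^{-1-n/2}.\tag{15}$$
*In particular, if $\mathbf x$ is a $B$-bit image, then $B>(1+n/2)\log_210>1.66n$.*

*Proof.* **Step 1: reduction to a perturbed problem.** Put $\varepsilon=10^{-3}/n$. There are vectors $\xi$ and $\xi'$, each of norm at most $\varepsilon$, such that
$$\xi+A^{\mathsf T}\lambda\in\partial\mathrm{TV}(\mathbf x),\qquad\mathbf 0\le\lambda\perp A\mathbf x-b-\xi'\ge\mathbf 0.$$
So $\mathbf x$ minimizes $\mathrm{TV}-\langle\xi,\cdot\rangle$ over a box whose bounds are within $\varepsilon$ of $\bar{\mathbf x}\pm\delta\mathbf 1$. Note that $\|\xi\|_1\le10^{-3}$.

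Subtract the perturbed upper bound at $(3,n)$ from all values, and multiply by 255. This preserves the minimizing property, and we work in these units until the end of the proof. The upper bound at $(3,n)$ is now exactly 0. Every bound is within
$$\zeta=510\varepsilon=0.51/n<0.064$$
of $255\bar x_a-128\pm51$.

We construct a minimizer $\mathbf y$ and a calibrating field $p$, and then prove uniqueness. Call the pixels in the first six rows of Table 1 *pinned*, and set $\mathbf y$ there equal to the indicated perturbed bound. Set $\mathbf y=0$ on
$$G=\{3,\dots,n\}\times\{2,\dots,n\}.$$
Write $u_j=y_{2,j}$. The pinned value $u_n$ lies in $[1-\zeta,1+\zeta]$. It remains to choose $u=(u_2,\dots,u_{n-1})\in[0,1/2]^{n-2}$.

**Step 2: the first row and column.** On the full cells $(1,j)$ and $(i,1)$, put $p_a=D_a\mathbf y/|D_a\mathbf y|$. At the nominal levels, these directions are as follows.

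| Cell | $(1,1)$ | $(1,j)$, $j$ even | $(1,j)$, $j\ge3$ odd | $(i,1)$, $i$ even | $(i,1)$, $i\ge3$ odd |
|---|---|---|---|---|---|
| $\bar p_a$ | $(-2,-1)/\sqrt5$ | $(0,1)$ | $(-1,-1)/\sqrt2$ | $(1,1)/\sqrt2$ | $(-1,0)$ |

Each nominal gradient has length at least 76. By (7),
$$|p_a-\bar p_a|\le\frac{u(a)+3\zeta}{38}<0.019,\tag{16}$$
where $u(a)=u_j$ for $a=(1,j)$ with $j\ge2$, $u(a)=u_2$ for $a=(2,1)$, and $u(a)=0$ otherwise. The signs of the relevant differences also give
$$p_{1,n}=(1,0),\qquad p_{2,n}=(-1,0),\qquad p_{n,1}=(0,1).$$

**Step 3: the second row.** Put $\omega_1=p^2_{2,1}$. For $j=2,\dots,n-1$, define
$$t_j=\omega_{j-1}+p^1_{1,j}-\xi_{2,j},\qquad\omega_j=\frac{\sqrt{2-t_j^2}+t_j}2,\qquad\alpha_j=\omega_j-t_j,\qquad r_j=\frac{\alpha_j}{\alpha_j+\omega_j}.\tag{17}$$
As functions of $t_j\in[0,1]$, $\omega_j$ increases, while $\alpha_j$ and $r_j$ decrease.

By (16), $\omega_1\in[0.68,0.85]$. Also, $p^1_{1,j}-\xi_{2,j}$ is within $0.02$ of $0$ for even $j$, and within $0.02$ of $-1/\sqrt2$ for odd $j$. Induction therefore gives the following ranges.

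| $j$ | $t_j$ | $\omega_j$ | $\alpha_j$ | $r_j$ |
|---|---|---|---|---|
| even | $[0.66,0.87]$ | $[0.955,1]$ | $(0,0.30]$ | $(0,0.237]$ |
| odd, $j\ge3$ | $[0.22,0.32]$ | $[0.80,0.85]$ | $(0,0.59]$ | $(0,0.4215]$ |

The map $u\mapsto\big(u_n\prod_{l=j}^{n-1}r_l\big)_{j=2}^{n-1}$ is thus a continuous map of $[0,1/2]^{n-2}$ into itself. Choose $u$ to be a fixed point. Then $u_j=r_ju_{j+1}>0$. Since $0.237\times0.4215<0.1$, we have
$$0<u_2\le(1+\zeta)10^{1-n/2},\qquad\sum_{j=2}^{n-1}u_j\le1.\tag{18}$$

Set $p_{2,j}=(-\alpha_j,\omega_j)$ for $2\le j<n$. This is the unit vector in the direction of $D_{2,j}\mathbf y=(-u_j,u_{j+1}-u_j)$. Equations (6) and (17) give $(D^{\mathsf T}p)_{2,j}=\xi_{2,j}$.

**Step 4: the flat region.** For $3\le i\le n$, let $\kappa_i$ be the nominal value of $p^2_{i,1}$. Thus $\kappa_i=0$ for odd $i$, $\kappa_i=1/\sqrt2$ for even $i<n$, and $\kappa_n=1$. Put
$$S=\sum_{i=3}^n\kappa_i=1+\frac{n-4}{2\sqrt2},\qquad\alpha_n=S-\sum_{j=2}^{n-1}\alpha_j.$$
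By (17), $\alpha_j=\omega_j-\omega_{j-1}-p^1_{1,j}+\xi_{2,j}$ for $2\le j<n$. The nominal value of $-\omega_1-\sum_{j=2}^{n-1}p^1_{1,j}$ is $S-1$. Summing over $j$ and using (16) and (18), we find
$$|\alpha_n-(1-\omega_{n-1})|\le\frac{1+\frac12+3n\zeta}{38}+10^{-3}<0.09.$$
Since $n-1$ is odd, this gives $\alpha_n\in(0.06,0.29)$.

For each $2\le j\le n$ and $3\le i\le n$, consider the path that runs from $(3,j)$ down to $(i,j)$ and then left to $(i,2)$. It carries a field with entries $\pm1$ whose image under $D^{\mathsf T}$ is $\mathbf e_{3,j}-\mathbf e_{i,2}$. Let $\pi^0$ be the sum of these fields with weights $\alpha_j\kappa_i/S$. Then
$$D^{\mathsf T}\pi^0=\sum_{j=2}^n\alpha_j\mathbf e_{3,j}-\sum_{i=3}^n\kappa_i\mathbf e_{i,2}.$$
In absolute value, its vertical components in column $j$ are at most $\alpha_j$, and its horizontal components in row $i$ are at most $\kappa_i$. Hence $|\pi^0_a|\le\sqrt{0.59^2+1/2}<0.93$ in rows $3,\dots,n-1$, and $|\pi^0_a|\le1$ in row $n$.

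The remaining discrepancy on $G$ is
$$z=\xi|_G-\sum_{i=3}^n(p^2_{i,1}-\kappa_i)\mathbf e_{i,2},\qquad\|z\|_1\le10^{-3}+\frac{3n\zeta}{38}<0.042.$$
Route each $z_a$ from $a$ up to row 3 and then right to $(3,n)$. This gives a field $\pi^1$ with
$$D^{\mathsf T}\pi^1=z-\langle\mathbf 1,z\rangle\mathbf e_{3,n},\qquad|\pi^1_a|\le\sqrt2\|z\|_1<0.06,$$
and $\pi^1$ vanishes on the cells of row $n$.

Put $p_a=\pi^0_a+\pi^1_a$ for $a\in G$. The field $p$ is now defined on every cell and calibrates $\mathbf y$. Moreover, $|p_a|<1$ for all $a\in G$ above row $n$.

**Step 5: optimality and uniqueness.** Let $\nu=D^{\mathsf T}p-\xi$. By Steps 3 and 4, $\nu$ vanishes at every pixel that is not pinned. Also,
$$\nu_{3,n}=\alpha_n-1-\langle\mathbf 1,z\rangle<0,\qquad\nu_{2,n}=2+\omega_{n-1}-\xi_{2,n}>0.$$

In the first row and column, (6) and (16) show that $\nu$ is within $0.08$ of its nominal value, obtained by using $\bar p$ and $\xi=\mathbf 0$. At the pixels pinned to a lower bound, the nominal values are
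$$3/\sqrt5,\qquad1+\sqrt2,\qquad1+1/\sqrt2.$$
At the pixels pinned to an upper bound, they are
$$-1-1/\sqrt5,\qquad-1-1/\sqrt2,\qquad-\sqrt2-2/\sqrt5,\qquad-1-\sqrt2,\qquad-2.$$
Thus $\nu>0$ at every active lower bound and $\nu<0$ at every active upper bound.

The image $\mathbf y$ lies in the perturbed box, and Lemma 2.2 gives
$$\mathrm{TV}(\mathbf x)-\langle\xi,\mathbf x\rangle\ge\langle\nu,\mathbf x\rangle\ge\langle\nu,\mathbf y\rangle=\mathrm{TV}(\mathbf y)-\langle\xi,\mathbf y\rangle.$$
Since $\mathbf x$ is a minimizer, both inequalities are equalities. So $p$ calibrates $\mathbf x$, and $\mathbf x=\mathbf y$ at the pinned pixels.

The cells with $|p_a|<1$ connect $G$, which gives $\mathbf x=0$ on $G$. The directions $p_{2,j}$ then force $x_{2,j}=r_jx_{2,j+1}$ for $2\le j<n$. Therefore $\mathbf x=\mathbf y$.

In the original units, $x_{3,2}\ge128/255-\varepsilon>1/2$ and $x_{2,2}-x_{3,2}=u_2/255$. Now (15) follows from (18). ■

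**Corollary 4.1** *Let $n\ge32$ be even. For the instance in Table 1, every IEEE double precision array $\mathbf x$ satisfies $\operatorname{Res}(\mathbf x,\lambda)>10^{-3}/n$ for all $\lambda$. Suppose that Algorithm 1 is run on this instance with any admissible parameters and starting point, that each $\widetilde{\mathbf x}^k$ must be a double precision array, and that all other operations are exact. Then after at most $2+2\cdot10^6C^2EN$ iterations, no acceptable $\widetilde{\mathbf x}^k$ exists.*

*Proof.* Distinct double precision numbers in $[1/2,\infty)$ differ by at least $2^{-53}>10^{-17}$, so (15) cannot hold. Now apply Lemma 2.1 with $\varepsilon=10^{-3}/n$. ■

**Remark 4.1** The failure occurs far above rounding level. For the parameters $\beta=12$, $\tau=50$, $\sigma=0.99$ and $\gamma=1.8$ of [2], this instance has $Q=2\mathbf I$, $\|M\|\le50+\sqrt2$ and $C<29$. At $n=32$, every accepted double precision iterate with $k\ge1$ therefore has $\max\{\Delta_k,\Delta_{k-1}\}>10^{-6}$.

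This does not conflict with the experiments in [2], which cap the inner solver at ten iterations and stop according to image quality. Our results concern runs that enforce (C1), (C2) or (C3). They make no claim about the additional test (C4) in Remark 3.3 of [2].

## 5 Brief conclusion

For isotropic total variation and tolerances $\varepsilon\le10^{-4}n^{-3}$, asking for a small exact subgradient multiplies the worst-case precision by a factor of order $N$. The outer rates of AI-ALM therefore cannot be realized in general with pixel values of logarithmic length. Because the bounds concern the acceptable points themselves, they also apply to other criteria that force a small exact subgradient in (3), such as those of [12]. Allowing an error in the subdifferential removes this obstacle.

The lower bounds concern explicitly stored pixel values. They do not cover implicit encodings, such as differences stored with their own exponents. Two questions remain open: the precision needed at a tolerance independent of $n$, and whether model (2) with $H=\mathbf I$ can force order $N$ bits, where we have proved order $\sqrt N$. It would also be useful to know whether other isotropic discretizations, such as that of [9], behave in the same way.
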